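\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\title{\bf A Short Proof of the Three-Depth Theorem for Paired Comparisons with Binary Attributes and Second-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nyarko and Schwabe showed that, in the linear paired comparison model with $K\geq 3$ binary attributes and second-order interactions, a $D$-optimal approximate design uses at most three comparison depths: $K$ and two adjacent ones. We prove this by a single transfer of weight, without the equivalence theorem. As a supplement we determine the optimal depths for full profiles and every $K\geq 4$.
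\end{abstract}

\section{Introduction}
In a paired comparison experiment a respondent sees two alternatives, described by the same $K$ attributes, and reports a preference. A basic question in planning the experiment is in how many attributes the two alternatives should differ. This number is called the comparison depth. For main effects and first-order (two factor) interactions the question was answered by \citet{berkum} and \citet{grasshoff}. A survey of the field is given by \citet{handbook}.

For binary attributes and second-order (three factor) interactions, \citet[Theorem~5]{ns2018} proved that the $D$-optimal approximate design uses only the depth $K$ and at most two adjacent further depths. They reduce the problem by invariance, obtain the information matrix by one count and the variance function by another, and apply the equivalence theorem of \citet{kw} with its corollary on support points. They then examine where a cubic can meet the resulting bound. The same tools underlie the extensions to more levels \citep{nyarkoa} and to third-order interactions \citep{nyarkob}.

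Here we argue directly. If two non-adjacent depths below $K$ carry weight, an explicit transfer of weight gains information on the second-order interactions and loses none on the other effects. The proof needs one count, Hadamard's determinant inequality and the inequality of arithmetic and geometric means. It involves no inverse matrix, variance function, equivalence theorem or discussion of roots, and it covers every $D$-optimal design, invariant or not.

The count already occurs in the appendix of \citet{ns2018}, and it was their observation that the sign of its cubic term is decisive. Bounding a criterion through the diagonal of the information matrix is a standard device \citep[compare][]{kiefer75}. The idea of raising one moment of a design while fixing the lower ones comes from work on the de la Garza phenomenon on intervals \citep{yang,dettemelas}. On the integers, supports of the form $\{d,d+1,K\}$ are familiar from extremal moment problems \citep{denuit} and as facets of cyclic polytopes \citep[see][]{dicecco}. None of these results is assumed below.

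Sections 2 and 3 fix the setting and the model. Section 4 contains the complete proof. It also states a supplementary result, which confirms the conjecture of \citet{ns2018} on the optimal depths except for their value at $K=8$. Section 5 comments on partial profiles. The Appendix serves only the supplementary result.

\section{General setting}
Let $\mathcal{I}$ be a finite set of alternatives and $\bff$ a vector of $p$ regression functions on $\mathcal{I}$. In the linear paired comparison model, presenting the pair $(\bi,\bj)\in\mathcal{X}=\mathcal{I}\times\mathcal{I}$ yields the response
\[
Y(\bi,\bj)=(\bff(\bi)-\bff(\bj))^{\top}\boldsymbol{\beta}+\varepsilon ,
\]
with unknown $\boldsymbol{\beta}$ and uncorrelated, centered errors of equal variance. By a design we always mean an approximate design, that is, a probability measure $\xi$ on $\mathcal{X}$. Its information matrix is
\[
\bM(\xi)=\sum_{(\bi,\bj)\in\mathcal{X}}\xi(\bi,\bj)\,(\bff(\bi)-\bff(\bj))(\bff(\bi)-\bff(\bj))^{\top}.
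\]
A design which maximizes $\det\bM(\xi)$ is called $D$-optimal, and such a design exists by compactness. We recall Hadamard's inequality: the determinant of a nonnegative definite matrix is at most the product of its diagonal entries.

\section{Model with second-order interactions}
Let there be $K\geq 3$ attributes with effect-coded levels $\pm1$, so that $\mathcal{I}=\{-1,1\}^K$. The components of $\bff$ are the products
\[
f_A(\bi)=\prod_{k\in A}i_k,\qquad A\subseteq\{1,\dots,K\},\quad 1\leq|A|\leq 3 .
\]
The $p_r=\binom{K}{r}$ sets of size $r=1,2,3$ correspond to the main effects, the first-order and the second-order interactions, respectively, and $p=p_1+p_2+p_3$.

For a pair $(\bi,\bj)$ put $\Delta=\{k: i_k\neq j_k\}$. The comparison depth of the pair is $d=|\Delta|$. Each attribute in $A\cap\Delta$ changes the sign of $f_A$, so that
\begin{equation}\label{eq:parity}
f_A(\bi)-f_A(\bj)=
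\begin{cases}
2f_A(\bi)&\text{if $|A\cap\Delta|$ is odd},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The number $n_r(d)$ of sets $A$ of size $r$ with $|A\cap\Delta|$ odd is
\begin{equation}\label{eq:count}
n_1(d)=d,\qquad n_2(d)=d(K-d),\qquad n_3(d)=\binom{d}{3}+d\binom{K-d}{2}.
\end{equation}
Thus $n_r$ is a polynomial of degree $r$, and the leading coefficient of $n_3$ is $\frac16+\frac12>0$. Moreover, $n_r(0)=0<n_r(1)$ for $r=1,2,3$.

\section{Optimal designs}
The depth weights $\bw=(w_0,\dots,w_K)$ of a design are the total weights which it gives to the pairs of depth $0,\dots,K$. Let $\bar\xi_d$ be the uniform design on the pairs of depth $d$. Every probability vector $\bw$ occurs as the depth weights of a design, namely of $\bar\xi_{\bw}=\sum_d w_d\bar\xi_d$. Put
\[
h_r(\bw)=\frac{4}{p_r}\sum_{d=0}^{K}w_d\,n_r(d),\qquad
\Phi(\bw)=h_1(\bw)^{p_1}h_2(\bw)^{p_2}h_3(\bw)^{p_3}.
\]

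\begin{lemma}\label{lem}
If $\xi$ has depth weights $\bw$, then $\det\bM(\xi)\leq\Phi(\bw)=\det\bM(\bar\xi_{\bw})$.
\end{lemma}

\begin{proof}
By \eqref{eq:parity}, the $p_r$ diagonal entries of $\bM(\xi)$ with $|A|=r$ have arithmetic mean $h_r(\bw)$. Their product is therefore at most $h_r(\bw)^{p_r}$, and Hadamard's inequality gives the bound.

Under $\bar\xi_{\bw}$ the alternative $\bi$ is uniform on $\mathcal{I}$ and independent of $\Delta$. As $f_A(\bi)f_B(\bi)$ has mean zero for $A\neq B$, the matrix $\bM(\bar\xi_{\bw})$ is diagonal by \eqref{eq:parity}. Sets $\Delta$ of equal size are equally likely, so the diagonal entry for $A$ depends only on $r=|A|$ and hence equals $h_r(\bw)$.
\end{proof}

The counts also show which depths are best for each group of effects taken separately. Indeed, $n_2$ is largest at the integers nearest to $K/2$, and $n_r(d)\leq p_r=n_r(K)$ for $r=1,3$, because there are only $p_r$ sets to be counted. We now turn to the theorem of Nyarko and Schwabe on the whole parameter vector.

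\begin{theorem}\label{thm:main}
In the second-order interactions model with $K\geq3$ binary attributes, every $D$-optimal design $\xi^*$ is supported on at most three comparison depths $K$, $d^*$ and $d^*+1$, where $1\leq d^*\leq K-2$. If $\bw$ denotes its depth weights, then
\[
\bar\xi_{\bw}=w_K\bar\xi_K+w_{d^*}\bar\xi_{d^*}+(1-w_K-w_{d^*})\bar\xi_{d^*+1}
\]
is also $D$-optimal.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, $\bar\xi_{\bw}$ is $D$-optimal and $\bw$ maximizes $\Phi$. Since $n_r(1)>0$ for all $r$, the maximum is positive. Also $w_0=0$, because moving weight from depth $0$ to depth $1$ would increase every $h_r$.

Suppose that $w_a,w_b>0$, where $b<K$ and $m=b-a\geq2$. For small $\delta>0$,
\begin{center}
move the weight $(m-1)\delta$ from $a$ to $b+1$,\\
and the weight $(m+1)\delta$ from $b$ to $a+1$.
\end{center}
For any function $q$ this changes $\sum_d w_d\,q(d)$ by
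\begin{equation}\label{eq:transfer}
(m^2-1)\,\delta\left[\frac{q(b+1)-q(a)}{m+1}-\frac{q(b)-q(a+1)}{m-1}\right].
\end{equation}
The two fractions are the slopes of the chords of $q$ over $[a,b+1]$ and $[a+1,b]$. These intervals have the same midpoint, and the first is longer. For a polynomial $q(d)=c\,d^3+\cdots$ of degree at most three, the chord over $[x-t,x+t]$ has slope $q'(x)+ct^2$. Hence \eqref{eq:transfer} is zero for $q=n_1$ and $q=n_2$, and positive for $q=n_3$. So $h_1$ and $h_2$ stay fixed while $h_3$ increases, which contradicts the maximality of $\Phi(\bw)>0$.

Thus any two depths below $K$ which carry weight are adjacent.
\end{proof}

Three depths are really needed for $K=3$ \citep[Theorem~6]{ns2018}. In that case $n_1(d)+n_2(d)+n_3(d)=4$ for $d=1,2,3$, so $3h_1+3h_2+h_3=16$ whenever $w_0=0$. The product $\Phi=h_1^3h_2^3h_3$ is then largest exactly when all $h_r$ equal $16/7$, which means $(w_1,w_2,w_3)=(\frac37,\frac37,\frac17)$.

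For $K\geq4$, \citet{ns2018} conjectured from numerical evidence that a single intermediate depth suffices, namely $(K-1)/2$ for odd $K$ and $K/2-1$ for even $K\geq 8$. The following supplement, proved in the Appendix, settles this question.

\begin{theorem}\label{thm:depth}
In the second-order interactions model with $K\geq4$ binary attributes, let
\[
d^*=\begin{cases}
(K-1)/2&\text{for odd $K$},\\
K/2&\text{for $K=4,6,8$},\\
K/2-1&\text{for even $K\geq10$}.
\end{cases}
\]
Then there is a weight $0<w_K^*<1$ such that $w_K^*\bar\xi_K+(1-w_K^*)\bar\xi_{d^*}$ is $D$-optimal, and every $D$-optimal design has the same depth weights as this one.
\end{theorem}

So the conjecture holds apart from the value of $d^*$ at $K=8$. There one maximizes $(1+w_8)^{64}(1-w_8)^{28}$ and finds the optimal design $\frac{9}{23}\bar\xi_8+\frac{14}{23}\bar\xi_4$. In particular, the design on the depths $3$ and $8$ in Table~1 of \citet{ns2018} is not exactly $D$-optimal.

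\section{Discussion}
The proof of Theorem~\ref{thm:main} explains the pattern of the optimal depths. The first two moments of the comparison depth fix the information in $\bar\xi_{\bw}$ on the main effects and the first-order interactions. Given these, the information on the second-order interactions grows with the third moment, and this moment can be raised whenever two non-adjacent depths below $K$ are in use.

The argument also covers partial profiles, which are treated in \citet{ns2019}. There both alternatives of a pair show the same $S$ attributes, $3\leq S\leq K$, and the others are coded as $0$. Then $f_A$ vanishes unless all attributes in $A$ are shown, so $K$ is replaced by $S$ in \eqref{eq:count}, while the $p_r$ are unchanged. In the proof of Lemma~\ref{lem} the off-diagonal entries vanish after conditioning on $\Delta$ and on the set of attributes shown, and symmetry among the attributes again equalizes the diagonal entries with $|A|=r$. Theorem~\ref{thm:main} and its proof then hold with $S$ in place of $K$. Theorem~\ref{thm:depth} concerns full profiles only.

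\section*{APPENDIX}
\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Write $a=d^*$ and $\eta=n_3(a)/p_3$. Counting the triples $A$ with $|A\cap\Delta|$ even gives $p_3-n_3(d)=\binom{K-d}{3}+(K-d)\binom d2$, that is,
\begin{equation}\label{eq:even}
6\,(p_3-n_3(d))=(K-d)\bigl(4d^2-2Kd+(K-1)(K-2)\bigr).
\end{equation}
In the three cases of the theorem this yields, in the same order,
\[
\eta=\frac12+\frac{3}{2K(K-2)}\leq\frac35,\qquad
\eta=\frac12,\qquad
\eta=\frac12+\frac{3}{K(K-1)}\leq\frac{8}{15}.
\]
In every case $\frac25\leq a/K\leq\frac12\leq\eta\leq\frac35$.

First we maximize $\Phi$ over the vectors with weight $u$ on $K$ and $1-u$ on $a$. For these
\[
h_1=4\bigl(u+(1-u)a/K\bigr),\quad h_2=4(1-u)n_2(a)/p_2,\quad h_3=4\bigl(u+(1-u)\eta\bigr).
\]
At $u=1$ we have $\Phi=0$, and at $u=0$ the derivative of $\ln\Phi$ is
\begin{align*}
p_1\Bigl(\frac Ka-1\Bigr)-p_2+p_3\Bigl(\frac1\eta-1\Bigr)
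&\geq p_1-p_2+\frac23\,p_3\\
&=\frac{K(2K^2-15K+31)}{18}>0.
\end{align*}
So the maximum is attained at some $u=w_K^*\in(0,1)$. Denote the corresponding vector by $\bw^*$, and put
\[
h_r^*=h_r(\bw^*),\qquad v(d)=\sum_{r=1}^3\frac{4\,n_r(d)}{h_r^*}.
\]
The derivative of $\ln\Phi$ at $w_K^*$ is $v(K)-v(a)$ and must vanish. As $\sum_d w_d^*v(d)=p$, it follows that $v(K)=v(a)=p$.

Next we show that $v(d)\leq p$ for $d=0,\dots,K$. Let $\rho=h_3^*/h_1^*$ and $C=(K-1)(K-2)+6\rho$. By \eqref{eq:count} and \eqref{eq:even}, for real $0<d<K$,
\[
\frac{v(K)-v(d)}{d(K-d)}=\frac{2}{3h_3^*}\Bigl(4d+\frac Cd-2K\Bigr)-\frac{4}{h_2^*}.
\]
This expression vanishes at $d=a$. Subtracting its value there, we obtain the polynomial identity
\begin{equation}\label{eq:factor}
p-v(d)=\frac{8}{3h_3^*}\,(K-d)(d-a)\Bigl(d-\frac{C}{4a}\Bigr).
\end{equation}
It therefore suffices to check that $4a(a-1)\leq C\leq 4a(a+1)$. The formulas for $h_1$ and $h_3$ give $1\leq\rho\leq\eta K/a$.
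\begin{itemize}
\item For odd $K\geq5$ we have $\rho\leq\frac32$, so $(K-1)(K-3)\leq C\leq K^2-3K+11\leq K^2-1$.
\item For $K=4,6,8$ we have $\rho=1$, so $C=12,26,48$. These values lie in $[8,24]$, $[24,48]$ and $[48,80]$, respectively.
\item For even $K\geq10$ we have $\rho\leq\frac43$, so $(K-2)(K-4)\leq C\leq K^2-3K+10\leq K(K-2)$.
\end{itemize}
In each case the outer bounds are $4a(a-1)$ and $4a(a+1)$, as required.

We conclude with the usual argument for the sufficiency part of the equivalence theorem. For any probability vector $\bw$, the inequality of arithmetic and geometric means gives
\[
\Bigl(\frac{\Phi(\bw)}{\Phi(\bw^*)}\Bigr)^{1/p}
\leq\frac1p\sum_{r=1}^3p_r\,\frac{h_r(\bw)}{h_r^*}
=\frac1p\sum_{d=0}^K w_d\,v(d)\leq1 .
\]
By Lemma~\ref{lem}, $\bar\xi_{\bw^*}$ is $D$-optimal. If $\bw$ belongs to any $D$-optimal design, then equality holds throughout. Hence $h_r(\bw)=h_r^*$ for all $r$, and $\bw$, like $\bw^*$, is concentrated on the at most three zeros of \eqref{eq:factor}. The values $h_1$ and $h_2$ fix the first two moments of $\bw$, and these determine a distribution on at most three given points. Thus $\bw=\bw^*$.
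\end{proof}

\end{document}
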